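\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ave}{\operatorname{ave}_t}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\title{\textbf{A Short Proof of Asymptotic Normality in Semiparametric Quantile Factor Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Ma, Linton and Gao for estimated factor returns. It uses one quadratic approximation of the check loss and the fact that their algorithm never increases that loss. The result holds uniformly in the number of iterations, with a smaller bias bound and weaker rate conditions. We also correct the centring and the covariance matrix in the case of negligible bias.
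\end{abstract}

\section{Introduction}

Characteristic-based factor models explain a panel of returns by a few common factors whose loadings are functions of observed covariates. Connor, Hagmann and Linton (2012) studied such a model for the conditional mean. Ma, Linton and Gao (2017), henceforth MLG, introduced its quantile version, which needs no moments of the errors.\footnote{A journal version appeared as Ma, Linton and Gao (2021). We have not been able to consult it. All comparisons and statement numbers refer to the 2017 preprint.} Their estimator starts from an additive spline quantile regression in each period and then alternates between loadings and factors. Their main result, Theorem 1, says that the estimated factors are asymptotically normal up to a bias of a stated order. Chen, Dolado, Gonzalo and Pan (2022) and Xu and Fan (2025) treat related models with different estimators, based on eigendecompositions. We know of no other proof of the theorem of MLG.

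That proof follows the algorithm step by step. It has separate expansions for the initial regressions, for the factors with known and with estimated loadings, and for the loadings with known and with estimated factors. This takes a proposition and thirteen lemmas, and it imports further Bahadur-type results. Our proof has four lemmas, of which only the first involves probability. It differs from theirs in three ways.

First, we expand the loss only once. All the regressions minimize the same period losses over subsets of one space of additive splines. Locally on that space, each period loss is a quadratic plus a remainder with small increments. Quantile regression on a subspace is therefore close to orthogonal projection, even if the subspace depends on the data.

Second, we never expand the loading update. We show that the loss, minimized over the factors, grows quadratically as the loadings move away from the truth. The algorithm starts near the truth and does not increase the loss, so it stays there. The constants do not accumulate, and the number of iterations may be random and unbounded. The induction in MLG covers a fixed number.

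Third, we keep track of how the loadings are normalized. This shows that the printed statement needs two corrections when the bias is negligible: the estimator is centred at the factors under the \emph{sample} normalization, and the covariance matrix has no extra factor $\tau(1-\tau)$. Proposition \ref{P} shows that both corrections are necessary. It also recovers the printed formula when the bias bound is at least of order $N^{-1/2}$.

The tools are familiar. The use of convexity comes from Pollard (1991) and Hjort and Pollard (1993). Controlling a minimizer through the Lipschitz constant of a perturbation is a standard device in optimization (Bonnans and Shapiro, 2000, Chapter 4). Expanding a profiled criterion is common in semiparametric theory (Murphy and van der Vaart, 2000). From MLG we keep the combination of a net with Bernstein's inequality, for which they follow Horowitz and Lee (2005), and the averaging of scores over time. We claim no new rate for a single sieve quantile regression; Luo and Zhou (2026) obtain a remainder with a smaller power of the sieve dimension under other dependence conditions.

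Sections 2 and 3 recall the model and the estimator. Section 4 states the results and compares them with those of MLG, and Section 5 concludes. The appendix contains all proofs.

\section{The model and identification}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the Lebesgue $L_2$ norm of a function on $[0,1]^J$. The time average $T^{-1}\sum_{t=1}^T$ is denoted by $\ave$ or by a bar. Positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $T$, $i$, $t$ or the iteration number, and neither do the constants in $O(\cdot)$. Limits are taken as $N\to\infty$, with $T=T_N$ bounded or not.

Fix $J$ and $\tau\in(0,1)$. For $i\le N$ and $t\le T$ we observe $X_i=(X_{1i},\ldots,X_{Ji})\tr\in[0,1]^J$ and
\begin{equation}
y_{it}=f^0_{ut}+\sum_{j=1}^J g^0_j(X_{ji})f^0_{jt}+\varepsilon_{it}=G^0(X_i)\tr f^0_t+\varepsilon_{it},
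\end{equation}
where $G^0=(1,g^0_1,\ldots,g^0_J)\tr$ and $f_t^0=(f^0_{ut},f^0_{1t},\ldots,f^0_{Jt})\tr$. With $\psi_{it}=\tau-I(\varepsilon_{it}<0)$, the quantile restriction is $E(\psi_{it}\mid X_i)=0$. We treat the factors as nonrandom. For random factors, all assumptions and conclusions are conditional on their path.

The location, scale and sign of each loading are conventions. As in MLG, let $Eg_j^0(X_{ji})=0$ and $Eg_j^0(X_{ji})^2=1$. We choose the signs so that $\bar f^0_j>0$, as their identification formula (2.5) presupposes.

The estimator uses sample moments instead. For a function $g_j$ of $x_j$, let $\mu_N(g_j)$ and $s_N(g_j)$ be the mean and standard deviation under the empirical distribution of the $X_{ji}$, and put $\mathsf{N}g_j=\{g_j-\mu_N(g_j)\}/s_N(g_j)$. The same quantile function is then represented by
\begin{equation}
g^N_j=\mathsf{N}g_j^0,\qquad f^N_{jt}=s_N(g_j^0)f^0_{jt},\qquad f^N_{ut}=f^0_{ut}+\sum_{j=1}^J\mu_N(g_j^0)f^0_{jt}.
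\label{sample}
\end{equation}
These are the true parameters under Assumption A0 of MLG when its normalizing measures are the empirical ones.

\section{Estimation}

Consider splines of fixed order $m$ on $[0,1]$, forming a space of dimension $K=K_N$, with simple nonrandom knots whose spacings lie between $c/K$ and $C/K$. Let $\cS$ be the space of sums of such splines in $x_1,\ldots,x_J$. With $\rho_\tau(v)=v\{\tau-I(v<0)\}$, define
\[
L_t(u)=\frac1N\sum_{i=1}^N\rho_\tau\{y_{it}-u(X_i)\},\qquad
\bar L(f,g)=\ave L_t\Big(f_{ut}+\sum_{j=1}^Jg_jf_{jt}\Big).
\]
The centred B-splines of MLG span exactly the splines with sample mean zero, so their algorithm can be written without a basis.

\begin{enumerate}
\item Let $\widetilde h_t$ minimize $L_t$ over $\cS$. Let $\check g_j^{[0]}$ be the $j$th additive component of $\ave\widetilde h_t$, and put $\widehat g^{[0]}_j=\mathsf{N}\check g_j^{[0]}$.
\item Given $\widehat g^{[k]}$, let $\widehat f^{[k]}$ minimize $\bar L(f,\widehat g^{[k]})$. This is one regression for each period.
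\item Given $\widehat f^{[k]}$, let $\check g^{[k+1]}$ minimize $\bar L(\widehat f^{[k]},g)$ over splines with sample mean zero. Put $\widehat g^{[k+1]}_j=\mathsf{N}\check g^{[k+1]}_j$ and return to step 2.
\end{enumerate}

Any measurable choice of minimizers is allowed. We show that, with probability tending to one, no division by zero ever occurs. The final estimator $(\widehat f,\widehat g)$ is the iterate at any finite, possibly data-dependent, index.

\section{Asymptotic theory of the estimators}

Define
\[
\Lambda_{Nt}=\frac1N\sum_{i=1}^NE\{p_{it}(0|X_i)G^0(X_i)G^0(X_i)\tr\},\qquad
\Omega_{Nt}=\operatorname{var}\Big\{\frac1{\sqrt N}\sum_{i=1}^NG^0(X_i)\psi_{it}\Big\},
\]
where $p_{it}(\cdot|x)$ is the density of $\varepsilon_{it}$ given $X_i=x$. The following conditions are understood to hold uniformly in $i$, $t$, $x$ and $N$.

\begin{enumerate}
\item[(B1)] For each $t$, the sequence $(X_i,\varepsilon_{it})_{i\le N}$ is $\phi$-mixing with $\phi(k)\le Ce^{-ck}$. For all bounded nonrandom functions $u_1,\ldots,u_T$,
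\begin{equation}
E\Big\{\sum_{i,t}u_t(X_i)\psi_{it}\Big\}^2\le C\sum_{i,t}Eu_t(X_i)^2.
\label{var}
\end{equation}
\item[(B2)] The density $p_{it}(\cdot|x)$ is Lipschitz and $p_{it}(0|x)\ge c$. The densities of the $X_i$ are equicontinuous on $[0,1]^J$, and their marginal densities are at least $c$.
\item[(B3)] Each $g_j^0$ has $r$ continuous derivatives, where $2<r\le m$.
\item[(B4)] For $1\le j\le J$, $|f^0_{jt}|\le C$ and $\bar f^0_j\ge c$.
\item[(B5)] The eigenvalues of $\Omega_{Nt}$ are at least $c$.
\item[(B6)] $K\to\infty$, $K^2(\log N)^8=O(N)$ and $\log T=O(K)$.
\end{enumerate}

These conditions ask for no more than MLG use. Their (C1) makes $(X_i,f_t,\varepsilon_{it})$ a geometrically $\phi$-mixing field in $(i,t)$. This gives (B1), with (\ref{var}) obtained by summing the covariance inequality (Q2) of the appendix. Conditions (B2)--(B5) come from their (C2)--(C4) and (C6). They invoke boundedness of the factors in the proof of their Lemma S.4, and (C6) in their Lemma 3. We need neither stationarity nor their (C5). Finally, (B6) follows from their rate conditions
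\begin{equation}
K^4/N\to0,\qquad K^{2-r}\log T\to0,\qquad K^{-1}(\log NT)(\log N)^4\to0.
\label{rates}
\end{equation}

Let $\Sigma_{Nt}=\Lambda_{Nt}^{-1}\Omega_{Nt}\Lambda_{Nt}^{-1}$ and
\begin{align*}
\omega_{NT}&=\sqrt{K/(NT)}+KN^{-3/4}\log N+K^{-r},\\
\phi_{NT}&=\sqrt{K/(NT)}+K^{3/2}N^{-3/4}\sqrt{\log NT}+K^{-r}.
\end{align*}
The second sequence is the bias bound of MLG. Under (\ref{rates}) we have $\log N=o(K)$, so $\omega_{NT}=O(\phi_{NT})$.

\begin{theorem}\label{T1}
Under (B1)--(B6),
\begin{equation}
\sup_{k\ge0}\max_{t\le T}\Big\|\widehat f^{[k]}_t-f^N_t-\Lambda_{Nt}^{-1}\frac1N\sum_{i=1}^NG^0(X_i)\psi_{it}\Big\|=O_p(\omega_{NT}).
\label{lin}
\end{equation}
Consequently, for every $t$ there is a sequence $\delta_{N,t}=O_p(1)$ such that
\[
\sqrt N\,\Sigma_{Nt}^{-1/2}(\widehat f_t-f^N_t-\omega_{NT}\delta_{N,t})\overset{\mathcal D}{\to}\mathcal N(0,I_{J+1}).
\]
\end{theorem}

The same argument gives the counterpart of Theorem 2 of MLG.

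\begin{theorem}\label{T2}
Under (B1)--(B6), $\sup_{k\ge0}\|\widehat g^{[k]}_j-g^N_j\|=O_p(\omega_{NT})$ for each $j$.
\end{theorem}

The conclusion printed in MLG is that, for some $d_{NT}=O(\phi_{NT})$ and $\delta_{N,t}=O_p(1)$,
\begin{equation}
\sqrt N\,\{\tau(1-\tau)\Sigma_{Nt}\}^{-1/2}(\widehat f_t-f^0_t-d_{NT}\delta_{N,t})\overset{\mathcal D}{\to}\mathcal N(0,I_{J+1}).
\label{printed}
\end{equation}
The next result relates this to Theorem \ref{T1}.

\begin{proposition}\label{P}
(i) If (B1)--(B5) and (\ref{rates}) hold and $\liminf\sqrt N\phi_{NT}>0$, then (\ref{printed}) holds, and $\|\widehat g_j-g_j^0\|=O_p(\phi_{NT})$.

(ii) There is a model with independent errors that satisfies (B1)--(B5) and (\ref{rates}), in which $\sqrt N\phi_{NT}\to0$, $\Sigma_{Nt}=I_2$ and
\[
\sqrt N(\widehat f_t-f^N_t)\overset{\mathcal D}{\to}\mathcal N(0,I_2),\qquad
\sqrt N(\widehat f_t-f^0_t)\overset{\mathcal D}{\to}\mathcal N\{0,\operatorname{diag}(2,6/5)\}.
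\]
Thus neither the factor $\tau(1-\tau)$ nor the centring at $f_t^0$ can be kept in general.
\end{proposition}

\textbf{Remark 1.} Read literally, (C1) of MLG forces $T$ to be bounded. Indeed, $X_1$ appears at both sites $(1,1)$ and $(1,T)$, so an event of probability $1/2$ determined by $X_1$ gives $\phi(T-1)\ge1/2$. In the same way, (C1) makes $f_t$ nonrandom for large $N$. Bounded $T$ gives $\sqrt N\phi_{NT}\to\infty$, so part (i) covers the literal reading. Condition (B1) also allows the intended case $T\to\infty$.

\textbf{Remark 2.} If $\sqrt N\omega_{NT}\to0$, the bias term in Theorem \ref{T1} can be dropped. By (\ref{sample}), $f^N_{jt}=0$ is equivalent to $f^0_{jt}=0$ whenever $s_N(g^0_j)>0$. The change of centring therefore does not affect the hypothesis that a factor is absent in a given period.

\section{Conclusions and discussion}

The limit theorem for the alternating estimator follows from one approximation of the period losses and some geometry of projections. About the loading update we use only that it holds the factors fixed and does not increase the loss. The theorems therefore remain true if step 3 is solved inexactly, provided it keeps these two properties. We have not revisited the covariance estimators and fixed-$b$ tests in Section 5 of MLG.

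\appendix
\section{Appendix}

\subsection{Notation and quoted results}

We quote four standard results.

\begin{enumerate}
\item[(Q1)] A function with $r\le m$ continuous derivatives is within $CK^{-r}$ of a spline in the supremum norm (de Boor, 2001, p.~149).
\item[(Q2)] If $U$ and $V$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\phi$, then $|\operatorname{cov}(U,V)|\le2(\phi\,EU^2\,EV^2)^{1/2}$ (Ibragimov, 1962).
\item[(Q3)] Let $\zeta_i$ be centred, bounded by $b$ and strongly mixing with $\alpha(k)\le e^{-ck}$. Put $v^2=\sup_i\{\operatorname{var}\zeta_i+2\sum_{l>i}|\operatorname{cov}(\zeta_i,\zeta_l)|\}$. Then, for $N\ge2$ and some $c'>0$ depending only on $c$,
\[
P\Big(\Big|\sum_{i\le N}\zeta_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{c'x^2}{Nv^2+b^2+xb(\log N)^2}\Big\}
\]
(Merlev\`ede, Peligrad and Rio, 2009, Theorem 2).
\item[(Q4)] Suppose the rows of a centred triangular array have $\phi$-mixing coefficients bounded by one sequence tending to zero. Then Lindeberg's condition implies that the standardized row sums converge in distribution to $\mathcal N(0,1)$ (Utev, 1990).
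\end{enumerate}

Throughout, $N$ is large. Subtracting $f^0_{ut}$ from $y_{it}$ only shifts the intercepts, so we take $f^0_{ut}=0$.

\emph{Norms.} An additive function has the orthogonal decomposition $u=u_0+\sum_ju_j(x_j)$ with $\int u_j=0$. We call $u_j$ its $j$th component. For additive $u$ and $v$ put
\[
\langle u,v\rangle_t=\frac1N\sum_iE\{p_{it}(0|X_i)u(X_i)v(X_i)\},\qquad \|u\|_N^2=\frac1N\sum_iu(X_i)^2,
\]
and let $\|u\|_t^2=\langle u,u\rangle_t$. Then
\begin{equation}
c\|u\|^2\le Eu(X_i)^2\le C\|u\|^2,\qquad c\|u\|\le\|u\|_t\le C\|u\|.
\label{norms}
\end{equation}
Such bounds go back to Stone (1985); we check them under (B2). The densities in (B2) are uniformly bounded, so only the first inequality needs proof. By the bound on the marginals and equicontinuity, every interval $I$ of a fixed small length is the $j$th side of a cube on which the density of $X_i$ is at least $c/2$. The orthogonal decomposition on that cube gives $\min_a\int_I(u_j-a)^2\le CEu(X_i)^2$. Cover $[0,1]$ by a fixed number of such intervals, with neighbours overlapping by half. The minimizing constants of neighbours differ by at most $C\{Eu(X_i)^2\}^{1/2}$, so $\|u_j\|^2\le CEu(X_i)^2$. The triangle inequality then bounds $u_0$.

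Equivalence of norms for polynomials on each knot interval also gives $\|u\|_\infty\le CK^{1/2}\|u\|$ for $u\in\cS$.

\emph{Frames.} The frame of nonconstant loadings $g=(g_1,\ldots,g_J)$ is
\[
e(g)=(1,e_1,\ldots,e_J)\tr,\qquad e_j=\frac{g_j-\int g_j}{\|g_j-\int g_j\|}.
\]
Its entries are orthonormal, and applying $\mathsf N$ to the loadings does not change it. Let $V(e)$ be the span of the entries of $e$, and put $e^0=e(g^0)$. By (Q1) there is a nonrandom spline frame $e^*$ with $\|e_j^*-e_j^0\|_\infty\le CK^{-r}$. Put $\Delta(e)=\max_j\|e_j-e_j^*\|$. We bound $\Delta$ by means of the elementary inequality
\begin{equation}
\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|v\|}\qquad(u,v\ne0).
\label{unit}
\end{equation}
Write $G^0=B\tr e^0$, where $B$ is a fixed invertible matrix, and let $a^0_t=Bf^0_t$. For $j\ge1$ we have $a^0_{jt}=\|g^0_j-\int g_j^0\|f^0_{jt}$. Hence $\|a_t^0\|\le C$ and $\bar a^0_j\ge c$. The spline $h_t=e^{*\intercal}a^0_t$ is uniformly within $CK^{-r}$ of the true quantile function $G^{0\intercal}f_t^0$.

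\emph{Scores.} Let $S_t(u)=N^{-1}\sum_iu(X_i)\psi_{it}$. Define $\xi_t\in\cS$ by $\langle\xi_t,u\rangle_t=S_t(u)$ for all $u\in\cS$, and put $z_t=h_t+\xi_t$.

\emph{Rates.} Put
\[
\kappa=KN^{-3/4}\log N+K^{-r},\quad\gamma=\sqrt{K(\log N)/N}+\kappa,\quad\eta=(K^{1/2}\kappa)^{2/3},\quad R=K^{-1/2}\eta.
\]
Here $\gamma$ bounds the noise in one period, $R$ is the radius on which we approximate the loss, and $\kappa$ is the accuracy of the approximation. By (B6) and $R\ge(K/N)^{1/2}(\log N)^{2/3}$,
\begin{equation}
\eta\to0,\quad\eta^{1/2}R=\kappa,\quad\gamma=o(R),\quad\gamma^2\le\kappa,\quad K^{3/2}(\log N)^3/N\le C\kappa.
\label{rel}
\end{equation}

\subsection{The quadratic approximation}

Let $D_t(u)=L_t(u)-\frac12\|u-z_t\|_t^2$. Let $P_t$ be the projection of $\cS$ onto the orthogonal complement of $V(e^*)$, both taken with respect to $\langle\cdot,\cdot\rangle_t$. The noise that survives averaging over time is measured by
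\[
\nu=\kappa+\|\ave\xi_t\|+\sum_{j=1}^J\ \sup_{u\in\cS,\,\|u\|\le1}|\ave a^0_{jt}S_t(P_tu)|.
\]

\begin{lemma}\label{L1}
We have $\nu=O_p(\omega_{NT})$. Moreover, on an event $\cE$ with $P(\cE)\to1$, the following hold for all $t\le T$ and $u,v\in\cS$:
\begin{enumerate}
\item[(a)] $|D_t(h_t+u)-D_t(h_t+v)|\le C\kappa(\|u-v\|+\kappa)$ if $\|u\|,\|v\|\le R$;
\item[(b)] $|S_t(u)|\le C\gamma\|u\|$, and hence $\|\xi_t\|\le C\gamma$ and $\nu\le C\gamma$;
\item[(c)] $\|u\|_N\le C\|u\|$, and $s_N(g^0_j)\ge1/2$ for each $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each random term of $\nu$ is the norm of a linear functional $u\mapsto\ave S_t(A_tu)$ on $\cS$, where the operators $A_t$ are nonrandom and uniformly bounded. For the term $\|\ave\xi_t\|$, define $A_t$ by $\langle A_tu,v\rangle_t=\int uv$. The squared norm of such a functional is the sum of its squared values on an orthonormal basis. There are at most $JK$ values, and each has second moment at most $C/(NT)$ by (\ref{var}). This proves the first claim.

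Fix $t$ and a constant $A\ge1$. Let $\zeta_i$ be functions of $(X_i,\varepsilon_{it})$ with $|\zeta_i|\le CK^{1/2}s$ and $E\zeta_i^2\le C\theta s^2$. Since $\alpha(k)\le\min\{1/4,\phi(k)\}$, (Q3) applies after centring, and (Q2) gives $v^2\le C\theta s^2$. By the last relation in (\ref{rel}), with probability at least $1-2N^{-AK}$,
\begin{equation}
\Big|\frac1N\sum_i(\zeta_i-E\zeta_i)\Big|\le C_A\,s(\theta^{1/2}\gamma+\kappa).
\label{bern}
\end{equation}

Fix $u,v\in\cS$ of norm at most $R$, so that $\|u\|_\infty,\|v\|_\infty\le C\eta$. Let $b_i=h_t(X_i)-G^0(X_i)\tr f_t^0$, which is $O(\kappa)$. Integrating the derivative of $\rho_\tau$, as in Knight (1998), gives
\[
D_t(h_t+u)-D_t(h_t+v)=\frac1N\sum_i\zeta_i-\frac12(\|u\|_t^2-\|v\|_t^2),
\]
where
\[
\zeta_i=\int_{v(X_i)}^{u(X_i)}\{I(\varepsilon_{it}<b_i+w)-I(\varepsilon_{it}<0)\}\,dw.
\]
By (B2), the integrand has conditional mean $p_{it}(0|X_i)w+O(\kappa+w^2)$ given $X_i$. On the range of integration, $w^2\le C\eta\{|u(X_i)|+|v(X_i)|\}$. By the Cauchy--Schwarz inequality, the mean of the increment of $D_t$ is therefore at most
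\[
C(\kappa+\eta R)\|u-v\|\le C\kappa\|u-v\|
\]
in absolute value. Also $|\zeta_i|\le|(u-v)(X_i)|\,I(|\varepsilon_{it}|\le C\eta)$. So (\ref{bern}) applies with $s=\|u-v\|$ and $\theta=\eta$, and it bounds the deviation from the mean by $C\kappa\|u-v\|$.

We use (\ref{bern}) twice more, with $\theta=1$. Taking $\zeta_i=u(X_i)\psi_{it}$ and $s=R$ gives $|S_t(u)|\le C\gamma R$. Taking $\zeta_i=u(X_i)^2$ and $s=\eta R$ gives $\|u\|_N\le CR$.

The ball of radius $R$ in $\cS$ has an $N^{-2}$-net with at most $(3N^2)^{JK}$ points. The three bounds hold for all $t$ and all pairs of net points, except with probability at most $6T(3N^2)^{2JK}N^{-AK}$. This tends to zero for a large fixed $A$, because $\log T=O(K)$. On the ball, $D_t(h_t+\cdot)$, $S_t$ and $\|\cdot\|_N$ are always $CK^{1/2}$-Lipschitz. Passing from the net to the ball thus costs at most $CK^{1/2}N^{-2}\le C\kappa^2$. This proves (a), and by homogeneity it proves (b) and the first part of (c). Finally, (Q2) and Chebyshev's inequality give
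\begin{equation}
\mu_N(g_j^0)=O_p(N^{-1/2}),\qquad s_N(g_j^0)=1+O_p(N^{-1/2}),
\label{mom}
\end{equation}
which completes (c).
\end{proof}

The next three lemmas are deterministic statements on $\cE$.

\begin{lemma}\label{L2}
Let $V$ be any subspace of $\cS$, and let $q$ be the $\langle\cdot,\cdot\rangle_t$-projection of $z_t$ onto $V$. If $\|q-h_t\|\le R/2$, then for $s\in\{\kappa,\gamma\}$ and all $u\in V$,
\begin{equation}
L_t(u)-L_t(q)\ge cs\|u-q\|-Cs^2.
\label{growth}
\end{equation}
In particular, every minimizer of $L_t$ over $V$ is within $C\kappa$ of $q$, and $\min_VL_t=L_t(q)+O(\kappa^2)$.
\end{lemma}

\begin{proof}
For $u\in V$ with $\|u-q\|\le R/2$, Pythagoras' theorem and Lemma \ref{L1}(a) give
\[
L_t(u)-L_t(q)\ge\tfrac12\|u-q\|_t^2-C\kappa(\|u-q\|+\kappa)\ge2c_1\|u-q\|^2-C_1s^2.
\]
Put $s_1=(C_1/c_1)^{1/2}s$, which is $o(R)$. The left side is at least $-c_1s_1^2$ when $\|u-q\|\le s_1$, and at least $c_1s_1^2$ when $\|u-q\|=s_1$. By convexity it is at least $c_1s_1\|u-q\|$ whenever $\|u-q\|\ge s_1$. This proves (\ref{growth}). For the last assertions take $s=\kappa$.
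\end{proof}

\subsection{The profiled loss and the iterates}

For a spline frame $e$, let $M(e)=\ave\min_{V(e)}L_t$. The projection of $z_t$ onto $V(e)$ is $e\tr a_t(e)$, where
\[
a_t(e)=\Gamma_t(e)^{-1}\langle e,z_t\rangle_t,\qquad\Gamma_t(e)=\langle e,e\tr\rangle_t,
\]
and inner products are taken entrywise. By orthonormality and (\ref{norms}), the eigenvalues of $\Gamma_t(e)$ lie in $[c,C]$ for every frame. Since $\|z_t\|\le C$, it follows that
\begin{equation}
a_t(e)=a_t(e^*)+O(\Delta(e)),\qquad a_t(e^*)=a_t^0+\Gamma_t(e^*)^{-1}S_t(e^*)=a_t^0+O(\gamma).
\label{coef}
\end{equation}

\begin{lemma}\label{L3}
Fix $A>0$. With constants depending on $A$, every spline frame with $\Delta(e)\le A\gamma$ satisfies
\[
c\Delta(e)^2-C\nu^2\le M(e)-M(e^*)\le C\Delta(e)^2+C\nu^2.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(e)$, $q_t=e\tr a_t(e)$ and $q_t^*=e^{*\intercal}a_t(e^*)$. By (\ref{coef}), both projections are within $C\gamma$ of $h_t$, and $\|q_t-q^*_t\|\le C\Delta$. Since $h_t\in V(e^*)$, we have $z_t-q_t^*=P_t\xi_t$. Lemmas \ref{L2} and \ref{L1}(a) now give
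\begin{align}
M(e)-M(e^*)&=\tfrac12\ave\{\|q_t-z_t\|_t^2-\|q^*_t-z_t\|_t^2\}+O(\kappa\Delta+\kappa^2)\nonumber\\
&=\tfrac12\ave\|q_t-q_t^*\|_t^2-\ave S_t(P_tq_t)+O(\kappa\Delta+\kappa^2).
\label{prof}
\end{align}

The $j$th components of $\ave q_t$ and $\ave q_t^*$ are multiples of $e_j$ and $e^*_j$, with coefficients $\bar a_j^0+O(\gamma)\ge c$. Hence $\Delta\le C\|\ave(q_t-q_t^*)\|$ by (\ref{unit}). By Jensen's inequality, the first term of (\ref{prof}) lies between $c\Delta^2$ and $C\Delta^2$.

Since $P_t$ annihilates the constants and each $e_j^*$,
\[
\ave S_t(P_tq_t)=\sum_{j=1}^J\ave a_{jt}(e)\,S_t\{P_t(e_j-e_j^*)\}.
\]
Replacing $a_{jt}(e)$ by $a_{jt}^0$ changes this by $O(\gamma^2\Delta)=O(\kappa\Delta)$, by (\ref{coef}) and Lemma \ref{L1}(b). What remains is at most $\nu\Delta$ in absolute value, because $e_j-e_j^*$ does not depend on $t$. The lemma follows from $\kappa\le\nu$ and $2\nu\Delta\le\epsilon\Delta^2+\nu^2/\epsilon$, with a small fixed $\epsilon$.
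\end{proof}

\begin{lemma}\label{L4}
Every step of the algorithm is well defined, and the frames $e^{[k]}=e(\widehat g^{[k]})$ satisfy $\sup_k\Delta(e^{[k]})\le C\nu$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}(c), every spline frame satisfies
\begin{equation}
|\mu_N(e_j)-\mu_N(e_j^0)|+|s_N(e_j)-s_N(e_j^0)|\le2\|e_j-e_j^0\|_N\le C\{\Delta(e)+\kappa\},
\label{emp}
\end{equation}
and $s_N(e_j^0)\ge c$. So $\mathsf N$ can be applied to any spline loadings whose frame has $\Delta=O(\gamma)$.

\emph{The starting point.} Lemma \ref{L2} with $V=\cS$ gives $\|\widetilde h_t-z_t\|\le C\kappa$, and so $\|\ave(\widetilde h_t-h_t)\|\le C\nu$. The $j$th component of $\ave h_t$ is $\bar a_j^0e_j^*$. Thus (\ref{unit}) gives $\Delta(e^{[0]})\le C\nu\le C\gamma$. It follows that $e^{[0]\intercal}a_t^0$ is within $C\gamma$ of $z_t$, and Lemma \ref{L1}(a) yields
\begin{equation}
M(e^{[0]})\le\ave L_t(z_t)+C\gamma^2.
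\label{level}
\end{equation}

\emph{Pairs with no larger loss.} Let $(f,g)$ be any factors and spline loadings with $\bar L(f,g)\le M(e^{[0]})$, and put $u_t=f_{ut}+\sum_jg_jf_{jt}$. Average (\ref{growth}) over $t$, with $V=\cS$ and $s=\gamma$. By (\ref{level}) we obtain $\ave\|u_t-z_t\|\le C\gamma$, and hence $\|\ave(u_t-h_t)\|\le C\gamma$. The $j$th component of $\ave u_t$ is $\bar f_j(g_j-\int g_j)$. It is therefore nonzero, and (\ref{unit}) gives
\begin{equation}
\|\operatorname{sgn}(\bar f_j)\,e_j(g)-e_j^*\|\le C\gamma.
\label{sign}
\end{equation}
In particular, $\bar f_j$ and $\int e_j(g)e_j^*$ have the same sign.

\emph{Descent.} The loss does not increase along the sequence
\[
(\widehat f^{[0]},\widehat g^{[0]}),\quad(\widehat f^{[0]},\check g^{[1]}),\quad(\widehat f^{[1]},\widehat g^{[1]}),\quad(\widehat f^{[1]},\check g^{[2]}),\quad\ldots,
\]
because each minimization can reproduce the preceding fit. So (\ref{sign}) applies to each pair in turn, with the same constant. The common sign is positive for the first pair. Consecutive pairs share either their factors or their frame, so it stays positive. Hence each normalization is well defined, and $\Delta(e^{[k]})\le C\gamma$ for all $k$. Since $\bar L(\widehat f^{[k]},\widehat g^{[k]})=M(e^{[k]})$, Lemma \ref{L3} gives
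\[
c\Delta(e^{[k]})^2-C\nu^2\le M(e^{[k]})-M(e^*)\le M(e^{[0]})-M(e^*)\le C\nu^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

\begin{proof}
Work on $\cE$ and let $e=e^{[k]}$. We have $\widehat g_j^{[k]}=\mathsf Ne_j$ and $g_j^N=\mathsf Ne_j^0$. Lemma \ref{L4} and (\ref{emp}) give $\|\widehat g_j^{[k]}-g_j^N\|\le C\nu$. Since $\nu=O_p(\omega_{NT})$, this proves Theorem \ref{T2}.

Write the function fitted in step 2 for period $t$ as $e\tr\widehat a_t$. By Lemma \ref{L2} and orthonormality, $\widehat a_t=a_t(e)+O(\kappa)$. Apply (\ref{coef}) and replace $e^*$ by $e^0$, at a cost of $O(K^{-r})$. Since $\Lambda_{Nt}=B\tr\Gamma_t(e^0)B$, we get
\[
\widehat a_t=a_t^0+\Gamma_t(e^0)^{-1}S_t(e^0)+O(\nu)=B(f_t^0+U_t)+O(\nu),
\]
where $U_t=\Lambda_{Nt}^{-1}S_t(G^0)=O(\gamma)$.

It remains to pass to the sample normalization. For $G=(1,g_1,\ldots,g_J)\tr$, define the matrix $H(G)$ by
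\[
H(G)a=\Big(a_0+\sum_j\mu_N(g_j)a_j,\ s_N(g_1)a_1,\ \ldots,\ s_N(g_J)a_J\Big)\tr.
\]
Then $\widehat f_t^{[k]}=H(e)\widehat a_t$, $f_t^N=H(G^0)f_t^0$ and $H(e^0)B=H(G^0)$. By (\ref{emp}), $H(e)=H(e^0)+O(\nu)$. Therefore
\[
\widehat f_t^{[k]}=f_t^N+H(G^0)U_t+O(\nu)
\]
uniformly in $k$ and $t$. By (\ref{mom}), replacing $H(G^0)U_t$ by $U_t$ costs $O_p(N^{-1/2}\gamma)$ uniformly in $t$, and $N^{-1/2}\gamma\le\gamma^2\le\kappa$. This proves (\ref{lin}).

Put $\delta_{N,t}=(\widehat f_t-f_t^N-U_t)/\omega_{NT}$, which is $O_p(1)$. For a fixed unit vector $w$, the variables $w\tr\Sigma_{Nt}^{-1/2}\Lambda_{Nt}^{-1}G^0(X_i)\psi_{it}$ are centred and, by (B5), uniformly bounded. Their sum has variance $N$, so Lindeberg's condition holds. By (Q4) and the Cram\'er--Wold device, $\sqrt N\Sigma_{Nt}^{-1/2}U_t\overset{\mathcal D}{\to}\mathcal N(0,I_{J+1})$. This proves Theorem \ref{T1}.
\end{proof}

\subsection{Proof of Proposition \ref{P}}

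\begin{proof}
(i) The vector $U_t$ is $O_p(N^{-1/2})$, and by (\ref{mom}) so are $f_t^N-f_t^0$ and $\|g_j^N-g_j^0\|$. By assumption $N^{-1/2}=O(\phi_{NT})$. The bound for $\widehat g_j$ now follows from Theorem \ref{T2}. For (\ref{printed}), take $d_{NT}=\phi_{NT}$ and
\[
\delta_{N,t}=\{\widehat f_t-f_t^0-\sqrt{\tau(1-\tau)}\,U_t\}/\phi_{NT},
\]
which is $O_p(1)$ by (\ref{lin}). The left side of (\ref{printed}) is then $\sqrt N\Sigma_{Nt}^{-1/2}U_t$.

(ii) Take $J=1$, $\tau=1/2$, $f_t^0=(0,1)\tr$ and $g_1^0(x)=\sqrt3(2x-1)$. Let the $X_i$ be uniform and the errors have density $e^{-|x|}/2$, all independent. Take $T=N$, $r=m=4$ and $K=\lceil N^{1/7}\rceil$. Then (B1)--(B5) and (\ref{rates}) hold, and $\sqrt N\phi_{NT}\to0$. We have $\Lambda_{Nt}=I_2/2$ and $\Omega_{Nt}=I_2/4$, so $\Sigma_{Nt}=I_2$, and Theorem \ref{T1} gives the first limit.

With $Z_i=g_1^0(X_i)$, equations (\ref{sample}) and (\ref{lin}) give
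\[
\sqrt N(\widehat f_t-f_t^0)=\frac1{\sqrt N}\sum_{i=1}^N\left\{2\psi_{it}\begin{pmatrix}1\\Z_i\end{pmatrix}+\begin{pmatrix}Z_i\\(Z_i^2-1)/2\end{pmatrix}\right\}+o_p(1).
\]
The two terms in braces are centred and uncorrelated. Since $EZ_i^3=0$ and $EZ_i^4=9/5$, their covariance matrices are $I_2$ and $\operatorname{diag}(1,1/5)$. The central limit theorem gives the second limit.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.

Chen, L., Dolado, J. J., Gonzalo, J. and Pan, H. (2022). Estimation of characteristics-based quantile factor models. PHBS Working Paper 20220701.

Connor, G., Hagmann, M. and Linton, O. (2012). Efficient semiparametric estimation of the Fama--French model and extensions. \emph{Econometrica} 80, 713--754.

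de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Horowitz, J. L. and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. \emph{Journal of the American Statistical Association} 100, 1238--1249.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and its Applications} 7, 349--382.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

Ma, S., Linton, O. and Gao, J. (2017). Estimation in semiparametric quantile factor models. arXiv:1708.09507.

Ma, S., Linton, O. and Gao, J. (2021). Estimation and inference in semiparametric quantile factor models. \emph{Journal of Econometrics} 222, 295--323.

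Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5, 273--292.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{Journal of the American Statistical Association} 95, 449--465.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Annals of Statistics} 13, 689--705.

Utev, S. A. (1990). The central limit theorem for $\varphi$-mixing arrays of random variables. \emph{Theory of Probability and its Applications} 35, 131--139.

Xu, R. and Fan, Q. (2025). Single-index quantile factor model with observed characteristics. arXiv:2506.19586.

\endgroup
\end{document}
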